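# Estimating the effective conductivity of discontinuous media from spatial samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a periodic scalar conductor with values in $[m,M]$ and known mean, observed through $n$ independent locations drawn with density proportional to the conductivity. The conductivity lies in a Besov ball with smoothness $s$ and integrability $p$, so it may have jumps. For $sp\ne d$ we identify the minimax exponent of every nonzero symmetric contrast of the effective tensor. When $sp<d$ it is the minimum of $1/2$, $4s/(4s+d)$ and $sp\,\Theta/d$. Here $\Theta$ is a variationally defined exponent of energy concentration that depends only on $d$, $sp$ and $M/m$. When the third number exceeds the minimum of the first two, or when $sp>d$, the rate known for Hölder classes holds without a logarithmic loss. Bounds on $\Theta$ give explicit thresholds. In the plane, root-sample estimation is possible on some class with $sp<2$ if and only if $M/m<3+2\sqrt2$.

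## 1 Model and main results

Schubr [1] showed that contrasts of the effective tensor can be estimated from spatial samples at the minimax rate $n^{-\min(1/2,\,4s/(4s+d))}$ over Hölder classes. His proof uses boundedness of the electric field. Composites have discontinuous conductivities, and their fields are unbounded near corners. We ask how far that rate extends to such media and what replaces it when it fails.

The observations are $n$ independent points of the unit torus $\mathbb T^d$ with density $f$, the conductivity divided by its mean. Fix $0<m<1<M$, $L>0$, $s>0$ and $1\le p\le\infty$. Let $\mathcal F$ be the convex class of densities with

$$m\le f\le M,\qquad [f]_{s,p}:=\sup_{y\ne0}|y|^{-s}\|\Delta_y^{\lfloor s\rfloor+1}f\|_p\le L,$$

where $\Delta_yf=f(\cdot+y)-f$. For suitable $L$ these classes contain the Hölder classes of [1] ($p=\infty$), Sobolev balls, and balls of bounded variation ($s=p=1$).

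For $e\in\mathbb R^d$ let $q_{f,e}=e+\nabla\chi_{f,e}$, where $\chi_{f,e}$ is periodic and $\operatorname{div}(fq_{f,e})=0$. Define the matrix field $J_f$ by $J_fe=q_{f,e}$. The effective tensor is $K_f=\int fJ_f^\top J_f$. For a real symmetric matrix $C$ put $T_C(f)=\operatorname{tr}(CK_f)$ and

$$R_n=\inf_{\widehat T}\sup_{f\in\mathcal F}\big(\mathbb E_f|\widehat T-T_C(f)|^2\big)^{1/2}.$$

The answer involves one deterministic quantity. By a *coefficient* we mean any measurable scalar function with values in $[m,M]$. For $0<\sigma\le d$ and $0<h<1$, an *$h$-set* is a measurable set covered by at most $h^{\sigma-d}$ balls of radius $h$. Put

$$\Omega(h)=\sup\frac{\int_E|\nabla u|^2}{\int_{B_2}|\nabla u|^2},\qquad \Theta(\sigma)=\liminf_{h\to0}\frac{\log\Omega(h)}{\sigma\log h}.\tag{1}$$

The supremum is over $h$-sets $E\subset B_1$, coefficients $A$, and nonconstant $H^1$ solutions of $\operatorname{div}(A\nabla u)=0$ in $B_2$. Thus $\Theta(\sigma)$ measures how much energy can gather near a set of codimension $\sigma$. It depends only on $d$, $\sigma$ and $M/m$. Define

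$$\gamma_0=\min\Big(\frac12,\frac{4s}{4s+d}\Big),\qquad \gamma_1=\begin{cases}(sp/d)\,\Theta(sp),&sp\le d,\\ 1,&sp>d.\end{cases}$$

**Theorem 1.** *Let $C$ be a nonzero real symmetric matrix.*

*(i) If $\gamma_1>\gamma_0$, then $R_n\asymp n^{-\gamma_0}$. If also $s>d/4$, some estimator is asymptotically linear, uniformly over $\mathcal F$, with influence function $\psi_{f,C}=\operatorname{tr}(CJ_f^\top J_f)-T_C(f)$.*

*(ii) If $\gamma_1\le\gamma_0$, then $R_n\le n^{-\gamma_1+o(1)}$. If also $sp<d$, then $R_n=n^{-\gamma_1+o(1)}$.*

The case $p=\infty$ gives the rate and the linear expansion of [1, Theorem 1]. The next result locates the new regime.

**Theorem 2.** *If $d=1$, then $\Theta=1$. Put $\alpha=(4/\pi)\arctan\sqrt{m/M}$. For $d\ge2$ and $0<\sigma\le d$,*

$$\max(0,\sigma-2)<\sigma\Theta(\sigma)\le\sigma-(1-\alpha)\min(\sigma,2).$$

*For $d=2$ one also has $\Theta(\sigma)\ge\max\{\sqrt{m/M},\,1-2(1-\alpha)/\sigma\}$. Consequently, for every nonzero symmetric $C$:*

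*(a) For $d\ge2$ and $sp<d$, the rate $R_n\asymp n^{-\gamma_0}$ holds for all $m<1<M$ if and only if $sp\ge2+d\gamma_0$.*

*(b) For $d=2$, there is a pair $(s,p)$ with $sp<2$ and $R_n\asymp n^{-1/2}$ if and only if $M/m<3+2\sqrt2$.*

For example, take $d=2$ and $s=p=1$, the case of bounded variation. Although $s>d/4$, the minimax exponent lies between $\frac12\sqrt{m/M}$ and $\frac2\pi\arctan\sqrt{m/M}$. It is always below $1/2$ and tends to zero as $M/m$ grows.

We do not obtain a closed formula for $\Theta$ in general, and we do not determine the factor $n^{o(1)}$. On the line $sp=d$, case (ii) can occur only for $d=2,3$, and there we have no matching lower bound. The estimators use the parameters of the class.

The elbow at $d/4$ and the use of quadratic and cubic corrections are classical [2, 3, 4, 5]. Rates that depend on $p$ are known for norms of a density [6]. Functionals of a smooth conductivity observed through its potential are studied in [7], which concerns a different experiment. The exponent (1) is akin to the multifractal spectra of quasiconformal maps [8]. Our contribution is to show that this exponent, defined without any smoothness constraint, governs both the upper and the lower statistical bound.

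## 2 Resolvent estimates and integrability of the field

Write $\langle\phi\rangle_B$ for the average over $B$. Meyers' theorem [9] gives $r_0>2$, depending on $d$ and $M/m$, such that solutions in $B(x,\rho)$ satisfy

$$\langle|\nabla u|^t\rangle_{B(x,\rho/2)}^{2/t}\lesssim\langle|\nabla u|^2\rangle_{B(x,\rho)}\tag{2}$$

with $t=r_0$. It gives (2) for any prescribed finite $t$ if the oscillation of the coefficient on the ball is small enough. Hölder's inequality and the example of a linear $u$ show that $1-2/r_0\le\Theta\le1$.

Constant factors in the definition of an $h$-set are harmless. Suppose $E\subset B(x,R)$ is covered by $O(h^{\sigma-d})$ balls of radius $O(Rh)$, and $u$ is a solution in $B(x,cR)$ for a fixed $c>1$. Covering by boundedly many smaller balls, rescaling, and splitting into boundedly many $h$-sets gives

$$\int_E|\nabla u|^2\lesssim\Omega(h)\int_{B(x,cR)}|\nabla u|^2.\tag{3}$$

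We also use coefficients on $\mathbb R^d$ that equal one outside a ball. For these, $q_{A,e}$ and $J_A$ are defined with $\nabla\chi\in L^2(\mathbb R^d)$. In either setting let $G_AF$ be the $L^2$ gradient field with $\operatorname{div}(AG_AF)=\operatorname{div}F$. Its norm is at most $\|F\|_2/m$. Fix a unit vector $e$ and omit it from the notation. Then

$$q_{A'}-q_A=-G_{A'}\big((A'-A)q_A\big).\tag{4}$$

Hence $A\mapsto q_A$ is analytic for the supremum norm, with derivatives $q_A^{(k)}[b,\dots,b]=k!(-G_Ab)^kq_A$.

Local bounds pass from the field to its derivatives. Suppose $\|q_{A'}\|_{L^2(E)}\le\tau$ for every coefficient $A'$ with $\|A'-A\|_\infty\le\eta$. Then, for $k\ge1$ and $0<\epsilon<1$,

$$\|q_A^{(k)}[b_1,\dots,b_k]\|_{L^2(E)}\lesssim\tau^{1-\epsilon}\prod_i\|b_i\|_\infty,\tag{5}$$

uniformly in $A$, $E$ and $\tau$. On $\mathbb R^d$ we require $A-1$, $A'-1$ and the $b_i$ to be supported in one fixed ball.

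This is a Landau–Kolmogorov inequality. We may assume $\tau\le1$. Call $b$ inward if $b\ge0$ where $A\le(m+M)/2$ and $b\le0$ elsewhere. For inward $b$ with $\|b\|_\infty\le1$, the hypothesis applies to $A+tb$ on a fixed interval $[0,t_0]$. For $t_1\le t_0$, the Taylor polynomial of degree $l-1$ of $t\mapsto1_Eq_{A+tb}$ therefore has $L^2$ norm $O(\tau+t_1^l)$ on $[0,t_1]$. By equivalence of norms on polynomials, its $k$th coefficient is $O(t_1^{-k}(\tau+t_1^l))$. Take $t_1=t_0\tau^{1/l}$ with $l>k/\epsilon$. Sums of inward functions are inward, and every bounded function is a difference of two inward functions of no larger norm. Polarization gives (5).

Put $\sigma=sp$ and $\theta_*=\Theta(\sigma)$ if $sp\le d$, and put $\theta_*=1$ otherwise. We claim that for each $0<\theta<\theta_*$ there is $\eta>0$ such that

$$\int_E|q_A|^2\lesssim|E|^\theta\tag{6}$$

for all measurable $E\subset\mathbb T^d$ and all coefficients $A$ with $\|A-f\|_\infty\le\eta$ for some $f\in\mathcal F$. If $sp>d$, the class is bounded in a Hölder space, and (2) at a fixed scale proves (6). So let $sp\le d$. We use harmonic approximation in the manner of [10].

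For each $0<\delta<1/2$ there is $\epsilon_0>0$ such that solutions satisfy

$$\inf_{c\in[m,M]}\langle|A-c|\rangle_{B(x,\rho)}\le\epsilon_0\quad\Longrightarrow\quad\langle|\nabla u|^2\rangle_{B(x,\delta\rho)}\le2\langle|\nabla u|^2\rangle_{B(x,\rho)}.\tag{7}$$

Otherwise there are counterexamples on $B_1$ with $A_j\to c$ in $L^1$, $\langle u_j\rangle=0$ and $\langle|\nabla u_j|^2\rangle=1$. A subsequence converges weakly in $H^1$ and strongly in $L^2$ to a harmonic $u$. Caccioppoli's inequality for $\operatorname{div}(A_j\nabla(u_j-u))=\operatorname{div}((c-A_j)\nabla u)$ makes the gradients converge in $L^2(B_{1/2})$. Subharmonicity gives $\langle|\nabla u|^2\rangle_{B_\delta}\le1$, a contradiction.

Fix a finite $p_1>\max\{p,\sigma,2r_0/(r_0-2)\}$. Interpolation with the supremum bound, followed by Marchaud's inequality, gives $\|\Delta_yf\|_{p_1}\lesssim|y|^{\sigma/p_1}$ on $\mathcal F$. Fix $\theta'\in(\theta,\theta_*)$. Choose $t\ge4$ and $\delta<1/2$ with

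$$\frac{4d}t+\frac{p_1\log2}{\log(1/\delta)}<\sigma(\theta'-\theta).$$

Then choose $\eta\le\epsilon_0/2$ so small that (2) holds for this $t$ at oscillation $3\eta$.

Write $|E|=h^\sigma$, where we may assume $h$ is small. Mollify $f$ at scale $h^{p_1}$ with a nonnegative kernel to get $f'\in\mathcal F$, and let $A'$ be $A-f+f'$ clipped to $[m,M]$. Then $\|A'-f'\|_\infty\le\eta$ and $\|A'-A\|_{p_1}\lesssim h^\sigma$. By (2) and (4), $\|q_{A'}-q_A\|_2\lesssim h^\sigma$. We may therefore assume $|\nabla f|\lesssim h^{-p_1}$. Write $q=q_A$ and $\mathcal A_\rho(x)=\langle|q|^2\rangle_{B(x,\rho)}$.

Let $Z_\rho$ be the set of $x$ for which the mean of $|f(y)-f(z)|$ over $y,z\in B(x,\rho)$ exceeds $\eta$. If $N$ such balls are disjoint, Jensen's inequality gives

$$N\rho^d\eta^{p_1}\lesssim\sup_{|y|\le2\rho}\|\Delta_yf\|_{p_1}^{p_1}\lesssim\rho^\sigma.$$

Thus $Z_\rho$ is covered by $O(\rho^{\sigma-d})$ balls of radius $2\rho$. By (3), the set $Z=\bigcup_{j\ge0}Z_{\delta^jh}$ satisfies $\int_Z|q|^2\lesssim h^{\sigma\theta'}$.

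Take the least $j$ with $\rho=\delta^jh\le h^{p_1+1}$. On balls of radius $\rho$ the oscillation of $A$ is at most $3\eta$. Partition the torus into equal cubes $Q$ of diameter between $\rho/4$ and $\rho/2$, and let $w_Q$ be the fraction of $Q$ occupied by $E\setminus Z$. By (2),

$$\int_{Q\cap E\setminus Z}|q|^2\lesssim w_Q^{1-2/t}|Q|\inf_Q\mathcal A_\rho.$$

We have $w^{1-2/t}\le h^{-4d/t}w+h^d$, as is seen by comparing $w$ with $h^{2d}$. Also (7) gives $\mathcal A_\rho\le2^j\mathcal A_h$ off $Z$. Hence

$$\int_{E\setminus Z}|q|^2\lesssim h^{-4d/t}2^j\int_E\mathcal A_h+h^d.$$

Now use a partition into cubes of side comparable to $h$. The last integral is bounded by a constant times a weighted sum of the energies of the $h$-neighborhoods of these cubes. The weights lie in $[0,1]$ and have sum $O(h^{\sigma-d})$. Such a sum is at most the sum of the $O(h^{\sigma-d})$ largest energies, which is $O(h^{\sigma\theta'})$ by bounded overlap and (3). The choice of $t$ and $\delta$ proves (6).

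Fix $0<\theta<\theta_*$ and put $r=2/(1-\theta)$. Apply (6) with a slightly larger exponent, and then (5). This gives weak-type bounds at an exponent above $r$. Therefore, uniformly in $g\in\mathcal F$,

$$\|q_g^{(k)}[b_1,\dots,b_k]\|_r\lesssim\prod_i\|b_i\|_\infty,\qquad k\ge0.\tag{8}$$

Let $T(f)=e^\top K_fe$, and let $\Lambda_k$ be its $k$th derivative at $g$ divided by $k!$. The first derivative is $b\mapsto\int b|q_g|^2$. Thus $\Lambda_k(b_1,\dots,b_k)=\int\ell_k(b_1,\dots,b_{k-1})\,b_k$, where, with $q=q_g$,

$$\ell_1=|q|^2,\qquad\ell_2(b)=q\cdot q'[b],\qquad3\ell_3(b_1,b_2)=q'[b_1]\cdot q'[b_2]+q\cdot q''[b_1,b_2].$$

By (8) and the product rule, every $\ell_k$ maps bounded arguments boundedly into $L^{r/2}$. The conjugate exponent of $r/2$ is $1/\theta$. Symmetry of $\Lambda_k$ and multilinear Riesz–Thorin interpolation give

$$|\Lambda_k(b_1,\dots,b_k)|\lesssim\prod_i\|b_i\|_{t_i}\qquad\text{if }\sum_i1/t_i\le\theta.\tag{9}$$

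## 3 Truncated corrections and the upper bounds

Diagonalizing $C$ reduces the upper bounds to $T$. Put $\beta=\min(1,sp/d)$, so that $\gamma_1=\beta\theta_*$. We prove that the risk is $O(n^{-\gamma})$ whenever $0<\gamma\le\gamma_0$ and $\gamma<\gamma_1$. This covers both parts of Theorem 1. Choose $\theta<\theta_*$ with $\beta\theta>\gamma$, and put

$$\omega=\min(\beta\theta,1/2),\qquad\lambda=\frac\gamma{4-4\gamma},\qquad v=\frac\lambda{1+2\lambda}=\frac\gamma{4-2\gamma}.$$

Then $\lambda\le s/d$, $2\lambda\le\gamma$ and $3v\le\gamma<4v$.

It suffices to bound the mean absolute error. Indeed, the median of five independent copies then has error above $tn^{-\gamma}$ with probability $O(t^{-3})$. We may also assume that we have a fixed number of independent samples of size $n$, with $n$ a power of $2^d$. We clip the estimate to $[m,M]$, so events of probability $O(n^{-2})$ can be ignored.

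Let $\Pi_\nu$ be the orthogonal projection onto piecewise polynomials of degree at most $\lfloor s\rfloor$ on the partition into $\nu$ dyadic cubes. These projections are nested and uniformly bounded on every $L^t$. Their ranges have orthonormal bases with boundedly many elements per cube, each of size $O(\sqrt\nu)$. Whitney's approximation theorem gives $\|(I-\Pi_\nu)f\|_p\lesssim\nu^{-s/d}$. Together with the supremum bound this yields

$$\|(I-\Pi_\nu)f\|_{\beta/y}\lesssim\nu^{-y},\qquad0\le y\le\lambda,\quad f\in\mathcal F.\tag{10}$$

We first construct a pilot. Rates of this form are known [11], but we need the pilot to lie in $\mathcal F$. Let $\mathbb P_n$ be an empirical measure and $n'=n/\log n$. For a large constant $c$, Bernstein's inequality shows that, with probability $1-O(n^{-2})$, the density $g=f$ satisfies

$$\|\Pi_\nu(\mathbb P_n-g)\|_\infty<c\sqrt{\nu/n'}\qquad\text{for all }\nu\le n'.$$

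Let $g$ be the first element with this property in a fixed countable $L^1$-dense subset of $\mathcal F$, or $g=1$ if there is none. Put $a=f-g$ and work on the event above.

For $0<\tau\le M$, take $\nu$ of order a small multiple of $\tau^2n'$, so that $|\Pi_\nu a|\le\tau/2$. Then (10) and Markov's inequality give

$$|\{|a|>\tau\}|\lesssim\tau^{-\beta/\lambda}(\tau^2n')^{-\beta}=n'^{-\beta}\tau^{-\beta/v}.$$

This is trivial when no such $\nu\ge1$ exists. Integration and interpolation give

$$\|a\|_{\beta/y}\lesssim n^{-\min(y,v)}\log n,\qquad0\le y\le\beta.\tag{11}$$

From now on we condition on $g$. Taylor's formula along the segment from $g$ to $f$, with (9) and (11), gives

$$T(f)=\int f|q_g|^2+\Lambda_2(a,a)+\Lambda_3(a,a,a)+O\big(n^{-\min(\beta\theta,4v)}\log^4n\big).$$

The remainder is $o(n^{-\gamma})$. For $1\le t\le2$, the von Bahr–Esseen inequality [12] bounds the $L^t$ norm of a centered sample mean by a constant times $n^{1/t-1}$ times the $L^t$ norm of one summand. Taking $t=\min(2,r/2)$, the sample mean of $|q_g|^2$ estimates the first term with error $O(n^{-\omega})$.

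As in [1, 5], we estimate the higher terms at mixed resolutions. Put $P_j=\Pi_{2^{dj}n}$, $D_0=P_0$ and $D_j=P_j-P_{j-1}$. By symmetry and (9),

$$\begin{aligned}\Lambda_2(a,a)&=\sum_j\Lambda_2\big(D_ja,(D_j+2(I-P_j))a\big),\\ \Lambda_3(a,a,a)&=\sum_{i\le j}\Lambda_3(D_ia,D_ja,U_{ij}a),\end{aligned}\tag{12}$$

where $U_{jj}=D_j+3(I-P_j)$ and $U_{ij}=3D_j+6(I-P_j)$ for $i<j$. When $r<4$, the bound (8) does not control the $L^2$ norms of the kernels. We therefore remove a small set where the field is large, with a size adapted to each term.

Consider one term $\Lambda_k(U_1a,\dots,U_ka)$ of (12), with $U_i=D_{j_i}$ for $i<k$. We show that for each $N\in[1,n]$ it has an estimator $Y$ with mean absolute error at most a constant times

$$n^{-\omega}+\Big(\frac Nn\Big)^{\omega}N^{-1/2}\prod_{i<k}2^{dj_i/2}+\Big(\frac Nn\Big)^{\beta\theta-\sum y_i}\prod_{i\le k}\|U_ia\|_{\beta/y_i}.\tag{13}$$

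Here the $y_i\ge0$ are any numbers with $\sum y_i\le\beta\theta$.

Put $V=(N/n)^\beta$. For $i<k$ let $\xi_i=(2^{dj_i}n)^{-1/2}\sum_\phi\pm\phi$, with independent random signs, where $\phi$ runs through the basis for $P_{j_i}$. These functions are uniformly bounded. Define successively

$$w_i=|q|+\sum_{l<i}W_l,\qquad E_i=\{w_i>cV^{-1/r}\},\qquad\widetilde U_i=1_{E_i^c}U_i,\qquad W_i=\big(\mathbb E_\xi|q'[\widetilde U_i\xi_i]|^2\big)^{1/2}.$$

The last definition is needed only for $i<k$. By (8) and Minkowski's inequality, $\|w_i\|_r\lesssim1$. For large $c$ we thus have $|E_i|\le V$. Interpolating between the $L^r$ bound and the truncation level gives

$$\|1_{E_i^c}w_i\|_{2/\theta}\lesssim V^{-(1/2-\theta)_+}\le(n/N)^{1/2-\omega}.\tag{14}$$

Let $\mu_1,\dots,\mu_k$ be independent empirical measures, each minus $g\,dx$, and set

$$Y=\int U_k\big[1_{E_k^c}\ell_k(\widetilde U_1\mu_1,\dots,\widetilde U_{k-1}\mu_{k-1})\big]\,d\mu_k.$$

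Its mean is $\Lambda_k(\widetilde U_1a,\dots,\widetilde U_ka)$. The bias is a sum of $k$ terms, each with one argument supported in some $E_i$. Hölder's inequality on that set and (9) give the last term of (13).

Write $\mu_i=a\,dx+z_i$ and expand $Y$. In a term containing at least one $z$, let $i$ be the largest index at which one occurs. By symmetry the term is $\int U_i[1_{E_i^c}\ell_k]\,dz_i$, with $\ell_k$ evaluated at the other arguments. If no other $z$ occurs, those arguments are bounded, and the von Bahr–Esseen inequality gives $O(n^{-\omega})$.

Otherwise the second moment is $O(n^{-1}\mathbb E\|1_{E_i^c}\ell_k\|_2^2)$. The basis coefficients of $z_l$ have covariance matrix at most $MI/n$. Each remaining $z_l$ can therefore be replaced by $\xi_l$ at the cost of a factor $M2^{dj_l}$. After this replacement all arguments are bounded.

Each product in $\ell_k$ now has a factor $q$, or a factor $q'[\widetilde U_l\xi_l]$ with $l<i$. In the latter case the other factor does not involve $\xi_l$, and averaging the square over $\xi_l$ produces $W_l^2$. In both cases the other factor is bounded in $L^r$ by (8). Since $\theta/2+1/r=1/2$, Hölder's inequality and (14) give the middle term of (13). This proves (13).

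It remains to sum. An argument in (12) attached to a level $j\ge1$ has $L^{\beta/y}$ norm $O((2^{dj}n)^{-y})$ for $y\le\lambda$, by (10). At every level, including zero, its $L^{\beta/v}$ norm is $O((2^{dj}n)^{-v}\log n)$.

Suppose first that $\gamma<1/2$, so that $\omega>\gamma$. For the quadratic term at level $j$ define $N$ by $N^{1-2\gamma}=2^{dj}$, and estimate the term when $N\le n$. Use $y_1=y_2=\lambda$ in (13), or $y_1=y_2=0$ if $j=0$. Since $(2^{dj}N)^{-2\lambda}=N^{-\gamma}$, the error is

$$O\big(n^{-\gamma}(N/n)^{\omega-\gamma}\big).$$

These errors have a geometric sum of order $n^{-\gamma}$. Each omitted term is $O((2^{dj}n)^{-2\lambda})$ by (9), and their sum is also $O(n^{-\gamma})$.

For the cubic terms note that $v(9/2-3\gamma)>\gamma$. Choose $\gamma'\in(\gamma,\omega)$ such that $\gamma''=v(9/2-3\gamma')>\gamma$. For the pair $i\le j$ define $N$ by $N^{1-2\gamma'}=2^{d(i+j)}$. Since $i+2j\ge\frac32(i+j)$,

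$$\big(N^32^{d(i+2j)}\big)^{-v}\le N^{-\gamma''}.$$

Estimate the $O(\log^2n)$ terms with $N\le n$. By (13) with all three exponents equal to $v$, each has error at most a constant times

$$n^{-\omega}+(N/n)^\omega N^{-\gamma'}+(N/n)^{\beta\theta}N^{-\gamma''}\log^3n.$$

Each omitted term is $O(n^{-3v}N^{3v-\gamma''}\log^3n)$. Since $\gamma''>3v$, their sum is $O(n^{-\gamma''}\log^4n)$. The total cubic error is therefore $o(n^{-\gamma})$.

If $\gamma=1/2$, estimate only the two terms with $j=0$, using $N=1$ and $y_i=0$. Their errors are $O(n^{-1/2})$. There are $j+2$ terms at level $j\ge1$. Each is $O((2^{dj}n)^{-1/2})$ by (9), with the last two arguments in $L^{\beta/\lambda}$ and $\lambda=1/4$. This proves the upper rates.

For asymptotic linearity let $s>d/4$ and $\beta\theta>1/2$. Now choose $\lambda\in(1/4,s/d]$ with $2\lambda\le\beta\theta$. Then (10) and (11) hold with $v=\lambda/(1+2\lambda)>1/6$. Use $\lfloor n'\rfloor$ observations for each of $g$, $\mu_1$ and $\mu_2$. Take $\nu\asymp n^{1-\epsilon}$, where $\epsilon>0$ and $2\lambda(1-\epsilon)>1/2$. The estimator is the mean of $|q_g|^2$ over the remaining observations, plus

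$$\int(2I-\Pi_\nu)\ell_2(\Pi_\nu\mu_1)\,d\mu_2.$$

The cubic Taylor remainder is $O(\|a\|_{3/\theta}^3)=o(n^{-1/2})$. The correction estimates $\Lambda_2(a,a)$ with bias $O(\nu^{-2\lambda})=o(n^{-1/2})$. Put $1/t=\theta-1/2$. By (9), $\|\ell_2(b)\|_2\lesssim\|b\|_t$. The same expansion in $z_1,z_2$ shows that the correction has standard deviation

$$O\big(\|a\|_t/\sqrt{n'}+\sqrt\nu/n'\big)=o(n^{-1/2}),$$

because $\|a\|_t$ decays polynomially. Integrating the bound on $\ell_2$ from $g$ to $f$ gives $\||q_f|^2-|q_g|^2\|_2\lesssim\|a\|_t$. We may thus replace $q_g$ by $q_f$ in the centered sample mean. Finally, $|q_f|^2$ is bounded in $L^2$, so restoring the $o(n)$ omitted observations costs $o_P(n^{-1/2})$. All bounds are uniform over $\mathcal F$. This proves the linear expansion.

## 4 Concentration in nested inclusions

In this section and the next, $\sigma=sp<d$. The configurations in (1) have arbitrary boundary data and no smoothness. We turn them into members of $\mathcal F$ with the same concentration exponent. Hierarchical composites are a known source of large fields [13]. Here the hierarchy must also respect the Besov bound.

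An *inclusion* is a coefficient on $\mathbb R^d$ equal to one outside $B_1$. Let $\Omega_0(h)$ be the supremum of $\int_E|J_A|^2$ over inclusions and $h$-sets in $B_1$. As in (3), bounded changes in the radii or in the number of covering balls cost only constant factors. We first show that a uniform applied field suffices: for every $0<\epsilon<1$,

$$\Omega(h)\lesssim\Omega_0(h)^{1-\epsilon}.\tag{15}$$

For $d=1$ the flux is constant and both quantities have order $h^\sigma$. Let $d\ge2$, and take $A,u,E$ as in (1), with $\int_{B_2}|\nabla u|^2=1$. Reset $A$ to one outside $D=B_{3/2}$. Let $\Gamma=G_1$ be the orthogonal projection onto gradients. The operator $I+\Gamma(A-1)$ has the bounded inverse $I-G_A(A-1)$. This remains true on $L^2(D)$, since $A-1$ vanishes outside $D$. The field

$$H=\nabla u+\Gamma\big((A-1)\nabla u\big)$$

is a divergence-free gradient in $D$. It is bounded in $L^{r_0}(D)$ by (2) and the Calderón–Zygmund theorem.

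Harmonic gradients bounded in $L^{r_0}(D)$ form a precompact subset of $L^2(D)$. Each is a limit of gradients of harmonic polynomials, by dilation and series expansion. Given $\delta>0$, there is thus a finite list of harmonic polynomials, independent of $A$, $u$ and $h$, containing some $P$ with $\|H-\nabla P\|_{L^2(D)}\le\delta$.

The corrector of $A$ is the Newtonian potential of the divergence of a compactly supported field with bounded $L^1$ norm. Hence $|J_A-I|\le1/2$ outside a fixed ball $B_R\supset D$. Write $\nabla P=\operatorname{div}\mathsf S$ with $\mathsf S$ a skew polynomial matrix. Take $\phi\in C_c^\infty(B_{2R})$ equal to one on $B_R$, and put

$$F=\nabla(\phi P)-\operatorname{div}(\phi\mathsf S),\qquad w=G_AF.$$

Then $F$ vanishes on $B_R$ and $\Gamma F=\nabla(\phi P)$. On $D$ we get $(I+\Gamma(A-1))w=\nabla P$, so $\|w-\nabla u\|_{L^2(D)}\lesssim\delta$. This difference is the gradient of a solution in $D$. By (3), $\int_E|w-\nabla u|^2\lesssim\delta^2\Omega(h)$, with a constant independent of $\delta$.

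Put $b=J_A^{-1}F$ on the support of $F$, and $b=0$ elsewhere. This vector is bounded in terms of $\delta$, and $w=-\sum_iq'_{A,e_i}[b_i]$. By (5), $\int_E|w|^2\le c_{\delta,\epsilon}\Omega_0(h)^{1-\epsilon}$. Take the supremum over $A,u,E$ and absorb the term in $\delta^2\Omega(h)$. This proves (15).

We next extract a building block. Take an inclusion $A$ and an $h$-set attaining half of $\Omega_0(h)$. Let $E_1$ be the union of the $O(h^{\sigma-d})$ grid cubes of side $h$ that meet this set. Define $A'$ by resetting $A$ to one on $E_1$. By (4), $\|J_A-J_{A'}\|_2\lesssim\|J_{A'}\|_{L^2(E_1)}$. Therefore $\int_{E_1}|J_{A'}|^2\gtrsim\Omega_0(h)$.

By (2), the points of $E_1$ within distance $\delta h$ of the faces of the cubes carry energy $O(\delta^{1-2/r_0}\Omega_0(h))$. For a small fixed $\delta$ we can thus choose a point $y_i$ in each cube, at least $\delta h$ from its faces, with $h^d\sum_i|J_{A'}(y_i)|^2\gtrsim\Omega_0(h)$. A sufficiently fine mollification of $A'$ preserves this bound, since the fields converge in $L^2$ and are harmonic near the $y_i$.

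Shrink by a factor of three, rotate a best coordinate direction to $e_1$, and rename $\delta h/6$ as $h$. Combining this with (1) and (15) gives the following. For each $\epsilon>0$ there are arbitrarily small $h$, an inclusion $A$ with $A-1\in C_c^\infty(B_1)$, and $N\le h^{\sigma-d}$ disjoint balls $B(y_i,h)\subset B_1$ on which $A=1$, such that

$$S:=h^d\sum_i|J_A(y_i)e_1|^2\ge h^{\sigma\theta_*+\epsilon},\qquad\Omega(h)\le h^{-2\epsilon}S.\tag{16}$$

To nest blocks we use a form of the classical small-inclusion expansion [14] that is uniform in the number of inclusions. Let $g$ be an inclusion or a periodic coefficient, equal to one on disjoint balls $B(x_b,\rho)$. Let $\kappa\le1/8$. Form $g'$ by replacing $g$ on each ball with $A_b((x-x_b)/(\kappa\rho))$, where the $A_b$ are arbitrary inclusions. Then

$$\sum_b\int_{B(x_b,2\kappa\rho)}\Big|q_{g'}-J_{A_b}\Big(\frac{x-x_b}{\kappa\rho}\Big)q_g(x_b)\Big|^2\lesssim\kappa^{d+1}\sum_b\int_{B(x_b,\rho)}|q_g|^2.\tag{17}$$

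To prove this, let $\chi_b$ be the Newtonian corrector of the rescaled $A_b$ for the applied field $q_g(x_b)$. At distance comparable to $\rho$ from $x_b$ it satisfies $|\chi_b|+\rho|\nabla\chi_b|\lesssim\kappa^d\rho|q_g(x_b)|$. Take standard cutoffs $\phi_b$, equal to one on $B(x_b,\rho/4)$ and supported in $B(x_b,\rho/2)$. For $\widetilde q=q_g+\sum_b\nabla(\phi_b\chi_b)$ we have

$$\operatorname{div}(g'\widetilde q)=\sum_b\Big[\operatorname{div}\big(1_{B(x_b,\kappa\rho)}(g'-1)(q_g-q_g(x_b))\big)+\Delta\big((\phi_b-1)\chi_b\big)\Big].$$

Let $I_b=\int_{B(x_b,\rho)}|q_g|^2$. Since $q_g$ is harmonic on this ball, the field under the first divergence has squared $L^2$ norm $O(\kappa^{d+2}I_b)$. The second term is supported in the ball and has size $O(\kappa^d|q_g(x_b)|/\rho)$. It has integral zero, since the whole bracket is the divergence of a compactly supported field. By Poincaré's inequality, its pairing with a test function $\varphi$ is $O(\kappa^dI_b^{1/2}\|\nabla\varphi\|_{L^2(B(x_b,\rho))})$. The energy estimate for $q_{g'}-\widetilde q$ proves (17).

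Fix a block as in (16), with $h$ small, and put $\kappa=h^{6\epsilon}$. Starting from $A^1=A$, we construct inclusions $A^k$ equal to one on $N^k$ disjoint balls $B(x_b,\rho_k)$, where $\rho_k=h(\kappa h)^{k-1}$. Write $q_k=J_{A^k}e_1$. To obtain $A^{k+1}$, insert a copy of $A$ at relative scale $\kappa$ in each ball, turned so that $e_1$ points along $q_k(x_b)$. The new balls are the images of the $B(y_i,h)$. Put

$$S_k=\rho_k^d\sum_b|q_k(x_b)|^2,\qquad\mathcal I_k=\sum_b\int_{B(x_b,\rho_k)}|q_k|^2.$$

We prove by induction that

$$\mathcal I_k\le h^{-3\epsilon}S_k,\qquad S_{k+1}\ge\tfrac12\kappa^dSS_k.\tag{18}$$

The first inequality holds for $k=1$ by (3) and (16). Assume it at step $k$. Each error field in (17) is the gradient of a solution on $B(x_b,2\kappa\rho_k)$. By (3), the total energy of these errors on the new balls is at most a constant times

$$\Omega(h)\kappa^{d+1}\mathcal I_k\le h^\epsilon\kappa^dSS_k.$$

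The errors are harmonic on the new balls, so the same bound holds for $\rho_{k+1}^d$ times the sum of their squares at the centers. For the main terms in (17), that weighted sum is exactly $\kappa^dSS_k$. This gives the second inequality in (18). The energy of the main terms on the new balls is $O(\Omega(h)\kappa^dS_k)$. Hence $\mathcal I_{k+1}\lesssim h^{-2\epsilon}S_{k+1}$. The constants do not depend on $k$, $h$ or the block, so the induction closes for small $h$. Since $\rho_k\le h^k$,

$$S_k\ge\rho_k^{\sigma\theta_*+(6d+2)\epsilon},\qquad N^k\le\rho_k^{\sigma-d}.\tag{19}$$

It remains to check smoothness. Consider a sum of $N'$ disjoint rotated copies of a fixed smooth bump at scale $\varrho$, with bounded amplitudes. Its differences of order $l=\lfloor s\rfloor+1$ have $L^p$ norm $O((N'\varrho^d)^{1/p}\min(1,|y|/\varrho)^l)$. Its seminorm is therefore

$$O\big((N'\varrho^{d-\sigma})^{1/p}\big).\tag{20}$$

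For $A^{k+1}-A^k$ we have $N'=N^k$ and $\varrho=(\kappa h)^k$, so (20) is $O(\kappa^{k(d-\sigma)/p})$. This is summable. Thus $\sup_k[A^k]_{s,p}<\infty$.

## 5 Lower bounds for every tensor contrast

We first place the nested inclusion in the torus so that the contrast $C$ detects it. We claim that for each $\epsilon>0$ and all small $\rho$ there is $f_0\in\mathcal F$ with $[f_0]_{s,p}\le L/2$, equal to one on at most $\rho^{\sigma-d}$ disjoint balls $B(x_b,\rho)$, such that

$$\rho^d\sum_b\|H_b\|\ge\rho^{\sigma\theta_*+\epsilon},\qquad H_b=J_{f_0}(x_b)\,C\,J_{f_0}(x_b)^\top.\tag{21}$$

For a uniformly distributed orthogonal matrix $O$ and any matrix $J$, testing on a top singular vector gives

$$\mathbb E\|JO^\top COJ^\top\|\ge c_C\|J\|^2.$$

Here $c_C>0$ is the mean of $|z^\top Cz|$ over the unit sphere. So for some $O$ the rotated inclusion $A^k(O^\top\cdot)$, with its whole-space field and radius $\rho_k$, makes the sum in (21) at least $c_CS_k$.

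Insert this inclusion in a ball of radius $1/4$ in the torus, at relative scale $\kappa_1=\rho_k^{(12d+8)\epsilon}$. Restore unit mass with a multiple $O(\kappa_1^d)$ of a fixed smooth bump supported outside that ball. The bump alone changes the field at the center by $O(\kappa_1^d)$. By (20), the resulting density $f_0$ has seminorm tending to zero as $k\to\infty$.

Put $\rho=\kappa_1\rho_k/4$. By (17), (3) and the mean value inequality, the field errors at the centers have sum of squares $O(\rho^{-d}\kappa_1^{d+1}\Omega(\rho_k))$. The main terms have sum of squares $O(\rho^{-d}\kappa_1^d\Omega(\rho_k))$. By Cauchy–Schwarz,

$$\rho^d\sum_b\|H_b\|\ge c\kappa_1^dS_k-O\big(\kappa_1^{d+1/2}\Omega(\rho_k)\big).$$

For large $k$ we have $\Omega(\rho_k)\le\rho_k^{\sigma\theta_*-\epsilon}$, so (19) shows that the first term dominates. This gives (21) with a fixed multiple of $\epsilon$, along a geometric sequence of radii. Decreasing the radius by a bounded factor and renaming $\epsilon$ proves the claim.

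We now hide random perturbations in these balls. We use the moment-matching method of [15], and we orient the perturbations to handle indefinite $C$, as was done in [1, §3]. Fix an integer $l$ with $1+\epsilon-l\epsilon\le-2$. Take a nonzero $\zeta_0\in C_c^\infty(B_1)$ with mean zero and $|\zeta_0|\le\min(1-m,M-1)$. For $\tau\ge1$ put $\zeta(x)=\zeta_0(\tau x_1,x_2,\dots,x_d)$ and

$$\mathsf P(t)=\int t\zeta J_{1+t\zeta}=\sum_{k\ge0}(-1)^kt^{k+1}\int(\zeta\Gamma)^k\zeta I,\qquad0\le t\le1.$$

In the stretched variables, the Fourier symbol of $\Gamma$ tends almost everywhere to $e_1e_1^\top$ as $\tau\to\infty$. The operators therefore converge strongly, and

$$\tau\mathsf P(t)\to\varphi(t)\,e_1e_1^\top,\qquad\varphi(t)=\sum_{k\ge1}(-1)^kt^{k+1}\int\zeta_0^{k+1}.$$

The function $\varphi$ is not a polynomial, so one of its divided differences of order $l$ is nonzero. Normalize the positive and negative parts of that divided difference. We obtain finitely supported laws $\pi_0,\pi_1$ on $[0,1]$ with the same moments below order $l$ and different means of $\varphi$. For a large fixed $\tau$ there is then $c_0\ne0$ with

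$$\Big\|\int\mathsf P\,d(\pi_1-\pi_0)-c_0e_1e_1^\top\Big\|\le\frac{|c_0|}{2d}.\tag{22}$$

Take $f_0$ from (21) with $\rho^d=n^{-1-\epsilon}$, and put $\kappa=\rho^{5\epsilon}$. Let the orthogonal matrix $O_b$ send $e_1$ to an eigenvector of $H_b$ whose eigenvalue has largest modulus. Form $f_{\mathbf t}$ by inserting $1+t_b\zeta(O_b^\top\cdot)$ at relative scale $\kappa$ in ball $b$. The mass is unchanged, and the added seminorm is $O(\kappa^{(d-\sigma)/p})$ by (20). Thus $f_{\mathbf t}\in\mathcal F$ for large $n$ and all $t_b\in[0,1]$.

Testing each corrector equation with the other corrector gives

$$K_{f_{\mathbf t}}-K_{f_0}=\int(f_{\mathbf t}-f_0)J_{f_0}^\top J_{f_{\mathbf t}}.$$

By (3), the energy of $J_{f_0}$ on the balls is $O(\Omega(\rho))$. Apply (17) to $J_{f_{\mathbf t}}$ and interior harmonic estimates to $J_{f_0}$. Uniformly in $\mathbf t$,

$$T_C(f_{\mathbf t})-T_C(f_0)=(\kappa\rho)^d\sum_b\operatorname{tr}\big(O_b\mathsf P(t_b)O_b^\top H_b\big)+O\big(\kappa^{d+1/2}\Omega(\rho)\big).$$

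Consider two priors with independent coordinates, under which $t_b$ has the laws $\pi_0$ and $\pi_1$ in one order or the other. By (22), the order can be chosen for each $b$ so that the mean of the $b$th trace is larger under the second prior by at least $|c_0|\|H_b\|/2$. By (21) and $\Omega(\rho)\le\rho^{\sigma\theta_*-\epsilon}$, the prior means of $T_C$ differ by at least

$$c\kappa^d\rho^{\sigma\theta_*+\epsilon}=c\,n^{-\gamma_1-O(\epsilon)}.$$

The likelihood is a polynomial in $t_b$ whose degree is at most the number of observations in ball $b$. The two mixture densities therefore agree whenever every ball contains fewer than $l$ observations. The complementary event has probability $O(\rho^{-d}(n\rho^d)^l)=O(n^{-2})$, which bounds the total variation distance.

Estimators may be clipped to a bounded interval containing the range of $T_C$. Comparing their expectations under the two mixtures shows that the gap between the prior means is at most $2R_n+O(n^{-2})$. Since $\epsilon$ is arbitrary, $R_n\ge n^{-\gamma_1-o(1)}$ when $sp<d$.

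The remaining lower bound holds for all $s$ and $p$. It is shown in [1, §3] that for each nonzero $C$ the minimax risk is at least $cn^{-\gamma_0}$, using only densities $1+a$ with $\|a\|_{C^s}$ below any prescribed positive constant. Since $[a]_{s,p}\lesssim\|a\|_{C^s}$, those densities lie in $\mathcal F$. This proves Theorem 1.

## 6 Bounds on the exponent and explicit thresholds

For $d=1$ we have seen that $\Omega(h)\asymp h^\sigma$. Let $d\ge2$. Positivity of $\Theta$ follows from (2). By the De Giorgi–Nash theorem, solutions satisfy a uniform interior Hölder estimate with some exponent $\alpha_0>0$. Caccioppoli's inequality then bounds the energy on a ball of radius $h$ by $O(h^{d-2+2\alpha_0})$. Summing over the balls covering an $h$-set gives

$$\sigma\Theta(\sigma)\ge\sigma-2+2\alpha_0.$$

For scalar coefficients in the plane, Piccinini and Spagnolo [16] proved that one may take $\alpha_0=\alpha$. Also in the plane, Astala's theorem [17] and the work of Leonetti and Nesi [18] give (2) for every $t<2/(1-\sqrt{m/M})$. Hölder's inequality then yields $\Theta\ge\sqrt{m/M}$.

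For the upper bound use the classical four-sector solution, which is extremal in [16]. Let $(\varrho,\vartheta)$ be polar coordinates in the first two variables, and put

$$\begin{aligned}A&=M,&u&=\varrho^\alpha\cos(\alpha\vartheta),&&|\vartheta|\le\pi/4,\\ A&=m,&u&=\sqrt{M/m}\,\varrho^\alpha\sin\big(\alpha(\pi/2-\vartheta)\big),&&\pi/4<\vartheta\le3\pi/4.\end{aligned}$$

Extend $A$ evenly and $u$ oddly through the origin. The potential and the normal flux are continuous because $\tan^2(\alpha\pi/4)=m/M$. Moreover $|\nabla u|\asymp\varrho^{\alpha-1}$.

If $\sigma\le2$, the tube $\{\varrho\le h^{\sigma/2}\}\cap B_1$ is covered by $O(h^{\sigma-d})$ balls of radius $h$ and has energy of order $h^{\sigma\alpha}$. If $\sigma\ge2$, take a number of order $h^{\sigma-d}$ of disjoint balls of radius $h$ centered on $\{\varrho=0\}$. Their total energy has order $h^{\sigma-2+2\alpha}$. By (3), these examples give the stated upper bound on $\sigma\Theta(\sigma)$.

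For (a), if $sp\ge2+d\gamma_0$, then $\gamma_1>(sp-2)/d\ge\gamma_0$ for all $m$ and $M$, and Theorem 1(i) applies. Otherwise $\gamma_1\le((sp-2)_++2\alpha)/d<\gamma_0$ once $M/m$ is large. Theorem 1(ii) then gives a polynomially slower rate.

For (b), the inequality $\alpha>1/2$ is equivalent to $M/m<\cot^2(\pi/8)=3+2\sqrt2$. If it fails, every planar class with $sp<2$ has $\gamma_1\le sp\,\alpha/2<1/2$, and root-sample risk is impossible. If it holds, take $p=2$ and $3/2-\alpha<s<1$. Then $\gamma_1\ge s-1+\alpha>1/2=\gamma_0$. This proves Theorem 2.
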